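\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\St}{\mathrm{St}}
\newcommand{\msign}{\operatorname{msign}}
\newcommand{\skw}{\operatorname{skew}}

\title{The Closed-Form Muon Update on the Stiefel Manifold\\
Follows from a Quarter Turn}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Solonko, Molozhavenko and Rakhuba showed that the Muon step on the Stiefel
manifold has a closed form, by proving that it is equivalent to a problem over
skew-symmetric matrices. Their argument relies on the Davis--Kahan--Weinberger
completion theorem. We prove the full equivalence in a few lines, without any
completion, extension or duality theorem. After rows are appended to make the
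columns of a tangent direction $B$ at $X$ orthonormal, tangency says precisely
that the quarter turn $X\mapsto B$, $B\mapsto -X$ preserves lengths. Such a map
is skew-symmetric, and its leading block is the required matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}

The Muon optimizer~\cite{jordan} chooses its step by minimizing a linear
function over the unit ball of the spectral norm. Suppose that the parameter
$X$ is confined to the Stiefel manifold
\[
\St(n,p)=\{X\in\mathbb{R}^{n\times p}\mid X^\top X=I_p\}.
\]
The step should then lie in the tangent space
\begin{equation}\label{eq:tangent}
T_X\St(n,p)=\{B\in\mathbb{R}^{n\times p}\mid X^\top B+B^\top X=0\}.
\end{equation}
For a gradient or momentum matrix $M\in\mathbb{R}^{n\times p}$, this leads to
the \emph{Stiefel Muon problem} (SMP)
\begin{equation}\label{eq:smp}
\min_B\ \langle M,B\rangle
\quad\text{subject to}\quad
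\|B\|_2\le 1,\quad B\in T_X\St(n,p).
\end{equation}

Solonko, Molozhavenko and Rakhuba~\cite{skewon} solved~\eqref{eq:smp} in closed
form. Their main theorem~\cite[Theorem~2]{skewon} compares it with an ordinary
Muon step for an $n\times n$ matrix $Y$, which they call the Skewon problem. It
states that the two minimum values agree and that, unless $M$ is orthogonal to
the tangent space, every minimizer $B_*$ of the SMP equals $Y_*X$ for a
skew-symmetric Skewon minimizer $Y_*$, with $\|Y_*\|_2=\|B_*\|_2=1$. The
difficulty is to write a tangent vector $B$ as $YX$, with $Y$ skew-symmetric,
\emph{without increasing the spectral norm}.

This note contributes the following:
\begin{itemize}
\item We construct such a $Y$ from one factorization $I_p-B^\top B=C^\top C$
and one identity between lengths (Theorem~\ref{thm:lift} in
Section~\ref{sec:equiv}). This gives the equality of feasible sets
in~\cite[Remark~4]{skewon}, the strongest form of the result there.
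\item Together with the standard Muon computation (Section~\ref{sec:skewon}),
this proves the equivalence of optima and the closed form
(Theorem~\ref{thm:main} in Section~\ref{sec:equiv}). No rank assumption is
made, and none of the works cited below is used in the proofs.
\end{itemize}

\subsection{Related Work}

The SMP was first approached by iterative
methods~\cite{bernstein,cesista,su} and by replacing it with easier
subproblems~\cite{yang,imuon}. The closed form and the reformulation over
skew-symmetric matrices are due to~\cite{skewon}. The proof there splits the
skew-symmetric matrices into a direct sum adapted to $X$, so that the equation
$YX=B$ fixes three blocks of $Y$ in a suitable basis. It evaluates the norms of
the known block row and block column, obtains the fourth block from the theorem
of Davis, Kahan and Weinberger~\cite{dkw} (see also Parrott~\cite{parrott}),
and then restores skew-symmetry.

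The existence of a norm-preserving $Y$ is older than its use in optimization.
It is the real skew-symmetric version of Krein's theorem on self-adjoint
extensions of symmetric contractions~\cite{krein}. In matrix form it appears in
Adhikari and Alam~\cite[Theorem~3.5]{adhikari}, who also derive it
from~\cite{dkw}. Short proofs of Krein's theorem rest on preparatory results of
their own. Constantinescu and Gheondea~\cite[Theorem~3.1]{cg} factor the
off-diagonal block through the defect operator of the diagonal block, and then
apply the parametrization of contractive completions. Sebesty\'en and
Tarcsay~\cite[Section~7]{st} use Krein--von Neumann extensions of positive
operators, built in an auxiliary Hilbert space, together with a bound on their
norms. Our argument needs none of these steps. There is no missing block to
find, and the norm bound is automatic because the map we construct is an
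isometry.

Both devices that we use are classical. Enlarging a contraction to an isometry
is the first step of dilation theory~\cite{halmos}. Defining a linear map from
an equality of lengths is known as a lurking isometry argument~\cite{agler}.
The two are also combined in the coupling approach to commutant lifting; see,
for example,~\cite{fhk}. Our contribution is the observation that, for the SMP,
they yield an isometry with square $-I$, which is therefore already
skew-symmetric. We do not know of an earlier proof that proceeds in this way.

\subsection{Notation}

We follow the notation of~\cite{skewon}. The inner product of matrices is
$\langle A,B\rangle=\operatorname{tr}(A^\top B)$. The spectral, Frobenius and
nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $|x|$ is
the Euclidean length of a vector. We write $\mathcal{A}^n$ for the real
skew-symmetric $n\times n$ matrices, $\skw(A)=\frac12(A-A^\top)$, and
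$\mathcal{P}_X$ for the orthogonal projection onto $T_X\St(n,p)$. Given a
compact singular value decomposition (SVD), we set
\[
\msign(A)=\sum_{i=1}^r u_iv_i^\top,
\qquad\text{where}\quad
A=\sum_{i=1}^r\sigma_iu_iv_i^\top,\quad \sigma_i>0.
\]
In particular, $\msign(0)=0$. The matrices $X\in\St(n,p)$ and
$M\in\mathbb{R}^{n\times p}$ are arbitrary and fixed from now on.

\section{Skewon problem and its solution}\label{sec:skewon}

This section recalls the auxiliary problem of~\cite{skewon}. Put
$N=\skw(MX^\top)$. Symmetric matrices are orthogonal to $\mathcal{A}^n$, so
\begin{equation}\label{eq:objective}
\langle M,YX\rangle=\langle MX^\top,Y\rangle=\langle N,Y\rangle
\qquad\text{for all }Y\in\mathcal{A}^n.
\end{equation}
The \emph{Skewon problem} is
\begin{equation}\label{eq:skewon}
\min_{Y\in\mathbb{R}^{n\times n}}\ \langle N,Y\rangle
\quad\text{subject to}\quad \|Y\|_2\le1.
\end{equation}
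It is solved by the usual Muon formula, whose proof we include for
completeness.

\begin{proposition}\label{prop:muon}
The matrix $-\msign(N)$ is skew-symmetric and solves~\eqref{eq:skewon}. The
minimum value is $-\|N\|_*$.
\end{proposition}

\begin{proof}
Take a compact SVD $N=\sum_i\sigma_iu_iv_i^\top$. If $\|Y\|_2\le1$, then
\[
\langle N,Y\rangle=\sum_i\sigma_i\,u_i^\top Yv_i\ge-\sum_i\sigma_i=-\|N\|_*,
\]
and the feasible matrix $-\msign(N)$ gives equality. For a real polynomial $q$
with $q(\sigma_i^2)=1/\sigma_i$ for all $i$, we have
$\msign(N)=Nq(N^\top N)=Nq(-N^2)$. This is an odd polynomial in $N$, hence
skew-symmetric.
\end{proof}

\section{Equivalence of the two problems}\label{sec:equiv}

The idea is visible when $p=1$. A unit tangent vector $b$ at a point $x$ of the
sphere is the image of $x$ under the quarter turn $x\mapsto b$, $b\mapsto -x$
of their common plane. The same rule works for matrices, once the columns of
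$B$ have been made orthonormal.

\begin{theorem}[Equality of feasible sets]\label{thm:lift}
For every $X\in\St(n,p)$,
\[
\{YX\mid Y\in\mathcal{A}^n,\ \|Y\|_2\le1\}
=
\{B\in T_X\St(n,p)\mid\|B\|_2\le1\}.
\]
\end{theorem}

\begin{proof}
If $Y\in\mathcal{A}^n$ and $\|Y\|_2\le1$, then $X^\top YX$ is skew-symmetric
and $\|YX\|_2\le1$. This gives one inclusion.

Conversely, let $B\in T_X\St(n,p)$ with $\|B\|_2\le1$. The matrix
$I_p-B^\top B$ is positive semidefinite, so it equals $C^\top C$ for some
$C\in\mathbb{R}^{p\times p}$. Each of the matrices
\[
\hat X=\begin{bmatrix}X\\0\end{bmatrix},
\qquad
\hat B=\begin{bmatrix}B\\C\end{bmatrix}
\]
in $\mathbb{R}^{(n+p)\times p}$ then has orthonormal columns, and
$\hat X^\top\hat B=X^\top B$. By tangency~\eqref{eq:tangent}, for all
$u,v\in\mathbb{R}^p$,
\begin{equation}\label{eq:lengths}
\begin{aligned}
|\hat Xu+\hat Bv|^2
&=|u|^2+|v|^2+2u^\top X^\top Bv\\
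&=|u|^2+|v|^2-2u^\top B^\top Xv
=|\hat Bu-\hat Xv|^2.
\end{aligned}
\end{equation}
Let $E\subseteq\mathbb{R}^{n+p}$ be the span of the columns of $\hat X$ and
$\hat B$, and define $J\colon E\to E$ by
\[
J(\hat Xu+\hat Bv)=\hat Bu-\hat Xv.
\]
By~\eqref{eq:lengths}, $\hat Xu+\hat Bv=0$ forces $\hat Bu-\hat Xv=0$, so $J$
is a well-defined linear map. The same identity shows that $J$ is orthogonal
on $E$. Since $J\hat X=\hat B$ and $J\hat B=-\hat X$, we have $J^2=-I$, and
therefore
\[
J^\top=J^{-1}=-J\qquad\text{on }E.
\]
Setting $J=0$ on $E^\perp$ makes $J$ a matrix in $\mathcal{A}^{n+p}$ with
$\|J\|_2\le1$. Its leading $n\times n$ block $Y$ is thus skew-symmetric with
$\|Y\|_2\le1$, and the first $n$ rows of $J\hat X=\hat B$ read $YX=B$.
\end{proof}

The main theorem of~\cite{skewon} and the closed-form update now follow by a
change of variable.

\begin{theorem}[Equivalence of optima and closed form]\label{thm:main}
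The SMP~\eqref{eq:smp} and the Skewon problem~\eqref{eq:skewon} have the same
minimum value $-\|N\|_*$. A matrix $B_*$ solves the SMP if and only if
$B_*=Y_*X$ for some $Y_*\in\mathcal{A}^n$ that solves the Skewon problem. In
particular, the SMP is solved by
\[
-\msign\bigl(\skw(MX^\top)\bigr)\,X.
\]
If $\mathcal{P}_XM\ne0$, then every such pair $B_*,Y_*$ satisfies
$\|Y_*\|_2=\|B_*\|_2=1$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:lift}, the map $Y\mapsto YX$ sends
$\{Y\in\mathcal{A}^n\mid\|Y\|_2\le1\}$ onto the feasible set of the SMP.
By~\eqref{eq:objective}, it preserves objective values. By
Proposition~\ref{prop:muon}, its domain contains the minimizer $-\msign(N)$
of~\eqref{eq:skewon}. Hence both minima equal $-\|N\|_*$, and for $Y$ in this
domain, $YX$ solves~\eqref{eq:smp} exactly when $Y$ solves~\eqref{eq:skewon}.

Now let $P=\mathcal{P}_XM\ne0$. The feasible point $-P/\|P\|_2$ has objective
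value $-\|P\|_F^2/\|P\|_2$, so $\langle M,B_*\rangle<0$. If $\|B_*\|_2<1$, then
$tB_*$ would be feasible and strictly better for some $t>1$. Thus
$1\le\|B_*\|_2=\|Y_*X\|_2\le\|Y_*\|_2\le1$.
\end{proof}

\begin{remark}
The matrix $Y$ built in Theorem~\ref{thm:lift} is explicit and does not depend
on $C$. Let $Z=\begin{bmatrix}\hat X&\hat B\end{bmatrix}$, and let $\dagger$
denote the Moore--Penrose inverse. The orthogonal projector onto $E$ is
$Z(Z^\top Z)^\dagger Z^\top$, so $J=(JZ)(Z^\top Z)^\dagger Z^\top$, where
$JZ=\begin{bmatrix}\hat B&-\hat X\end{bmatrix}$. Taking the leading block gives
\[
Y=
\begin{bmatrix}B&-X\end{bmatrix}
\begin{bmatrix}I_p&X^\top B\\B^\top X&I_p\end{bmatrix}^{\dagger}
\begin{bmatrix}X^\top\\B^\top\end{bmatrix}.
\]
\end{remark}

\section{Conclusion}

The equivalence of the Stiefel Muon and Skewon problems comes down to
identity~\eqref{eq:lengths}. Each constraint of the SMP is used once in the
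construction: the norm bound lets us enlarge $B$ to a matrix with orthonormal
columns, and tangency makes the quarter turn an isometry. This replaces the
direct sum decomposition, the block norm computations, the
Davis--Kahan--Weinberger theorem and the final skew-symmetrization
in~\cite{skewon}. The update itself is the same, so the algorithms and the
convergence analysis of that paper are unaffected.

\end{document}
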